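\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Limit Theorem for\\ Neural Network Significance Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Horel and Giesecke that a rescaled neural network sieve estimator converges in law to the argmax of a Gaussian process on a Sobolev ball. The proof rests on Sobolev's inequality, the finite-dimensional central limit theorem, and the expansion of a square. It needs no entropy estimate, estimation rate, or argmax theorem. It also gives convergence in the Sobolev norm, so the limit law of the gradient-based test statistic follows by continuity. Two examples explain the role of two conventions that are implicit in the original statement.
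\end{abstract}

\section{Introduction}\label{S:intro}

A user of a fitted neural network often wants to know which of its inputs matter. \citet{HG} proposed to decide this with a test based on the mean squared partial derivative of the network. The test rests on their Theorem~1, which identifies the limit law of the rescaled estimation error as that of the maximizer of a Gaussian process indexed by a Sobolev ball. Their results on the test statistic are derived from this theorem.

This paper proves the theorem in about a page. The key condition of the theorem says that the rescaled error nearly maximizes a certain centered criterion. A variance computation shows that this criterion is a linear functional $\ip{Z_n}{\cdot}$, up to a uniformly small error. On a Hilbert ball of radius $B$, a linear functional is largest at $BZ_n/\|Z_n\|$, and expanding a square shows that every near-maximizer is close to that point. Finally, $Z_n$ is a normalized sum of independent vectors, so it has a Gaussian limit $Z$. The limit of the estimator is therefore $BZ/\|Z\|$.

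The argument has three advantages. First, its only limit theorem for sums is the central limit theorem in $\R^m$. Existence and uniqueness of the Gaussian maximizer are read off from the formula. Second, it yields convergence in the Sobolev norm rather than in $L^2$, which removes the need for a functional delta method. Third, it shows which assumptions matter: once the conditions are granted, the architecture of the network plays no role.

We prove the theorem with the meaning it has in the original proof. Convergence \emph{in the ball} presupposes that the rescaled error lies in the ball, and a \emph{strictly positive} density is one that is bounded away from zero. We show that the statement is false without the first convention, and that its limit can be undefined without the second.

After a review of earlier work, Section~\ref{S:model} fixes the setting. Section~\ref{S:asym} states the limit theorems, and Section~\ref{S:series} recovers the chi-square form of the limit. Section~\ref{S:role} gives the two examples, and Section~\ref{S:concl} summarizes. All proofs are in Appendix~\ref{A:proofs}.

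\subsection{Related Literature}

The only earlier proof of the theorem that we know is that of \citet{HG}. It obtains tightness from the sieve rate of \citet{CS}. It obtains convergence of the criterion from a bracketing central limit theorem for classes that vary with the sample size \citep[Theorem~2.11.23]{VW} and the entropy bounds of \citet{NP}. Existence and uniqueness of the limiting maximizer come from a compactness theorem \citep{FM}, the entropy criterion for Gaussian sample continuity \citep{Adler}, and a lemma of \citet{KP}. The argmax theorem \citep[Theorem~3.2.2]{VW} then joins these pieces. The test statistic requires in addition a second-order delta method \citep{Romisch}, and its empirical version a second bracketing argument. We use none of these results.

Later work has developed tests for other models or by other methods. \citet{FFL} study multilayer perceptrons by the method of sieves. \citet{SJSL} propose a sieve quasi-likelihood ratio test, and \citet{MB} a permutation test. \citet{DSP} and \citet{GHJ} test the relevance of features for general learners.

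The ingredients of our proof are known. Hilbert space limit theory was applied to tests based on Sobolev norms by \citet{Gine}. \citet{Marcus} showed that the ball of a Hilbert space continuously embedded in the bounded continuous functions is a Donsker class; see also \citet{Sri}. Our Step~2 is the usual truncation proof of the central limit theorem in Hilbert space. \citet{FR} use the same truncation to simplify the analysis of kernel tests, and their paper is the closest to ours in method. They study the maximum of a linear statistic over a ball, whereas we need the location of a near-maximizer of a perturbed one. Our Step~1 is the standard Hilbert--Schmidt bound for an empirical covariance operator (see, for example, \citealp{Bosq}), and Step~3 is the uniform convexity of a Hilbert ball.

The formula for the maximizer is also known. It is the witness function of \citet{Gretton}, and \citet{HG} derive it for the limiting process, in a special basis, when proving their Theorem~4. Our contribution is to apply it before passing to the limit, where it replaces the whole empirical-process argument.

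\section{Model, Estimator, and Test Statistic}\label{S:model}

We adopt the setting of \citet{HG}. The data are $n$ independent copies $(Y_i,X_i)$ of a pair satisfying
\[
 Y=f_0(X)+\epsilon .
\]
The feature vector $X$ has law $P$ on a closed cube $\X\subset\R^d$. The error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. We write $Pg=\int g\,dP$, and $P_n$ for the empirical law of $X_1,\dots,X_n$.

Put $s=\lfloor d/2\rfloor+2$. Let $\Hs$ consist of the functions in $C^1(\X)$ whose weak derivatives of order at most $s$ lie in $L^2(P)$, with
\[
 \ip{g}{h}=\sum_{|\alpha|\le s}P(\partial^\alpha g\,\partial^\alpha h),\qquad \|h\|^2=\ip{h}{h}.
\]
The regression function $f_0$ lies in the ball $\Theta=\{h\in\Hs:\|h\|\le B\}$, where $B>0$.

Given a Lipschitz sigmoid $\psi$ and constants $c,\tilde c>0$, the sieve $\Theta_n$ consists of those elements of $\Theta$ that can be written as
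\[
 b_0+\sum_{k=1}^{K_n}b_k\,\psi(a_{0,k}+a_k^\top x),\qquad
 \sum_{k=0}^{K_n}|b_k|\le c,\quad \max_k\sum_{i=0}^d|a_{i,k}|\le\tilde c .
\]
For a loss $l$, a neural network estimator is a random element $f_n$ of $\Theta_n$ such that
\begin{equation}\label{E:est}
 L_n(f_n)\ge\sup_{g\in\Theta_n}L_n(g)-o_P(1),\qquad L_n(g)=\frac1n\sum_{i=1}^n l(Y_i,X_i,g).
\end{equation}

To test the $j$th variable, fix a positive Borel measure $\mu$ on $\X$ and set
\[
 \Lambda[h]=\int_\X(\partial_jh)^2\,d\mu .
\]
The null hypothesis is $H_0:\Lambda[f_0]=0$, and the test statistic is $\lambda_j^n=\Lambda[f_n]$. When $\mu=P$, its empirical version is $\hat\lambda_j^n=P_n(\partial_jf_n)^2$.

\section{Asymptotic Analysis}\label{S:asym}

We treat the estimator first and then the test statistic.

\subsection{Asymptotics of the Estimator}

For $n\ge2$, the rescaled estimation error is
\[
 h_n=r_n(f_n-f_0),\qquad r_n=\Big(\frac{n}{\log n}\Big)^{\frac{d+1}{2(2d+1)}} .
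\]
With $l_f(X,\epsilon)=2(f-f_0)(X)\epsilon-(f-f_0)^2(X)$, define the centered criterion
\begin{equation}\label{E:crit}
 M_n(h)=\frac{r_n}{\sqrt n}\sum_{i=1}^n\Big(l_{f_0+h/r_n}(X_i,\epsilon_i)-\E\,l_{f_0+h/r_n}(X,\epsilon)\Big),\qquad h\in\Hs .
\end{equation}
Let $\{\G_h:h\in\Hs\}$ be a centered Gaussian process with
\[
 \operatorname{Cov}(\G_g,\G_h)=4\sigma^2P(gh).
\]
Its argmax on $\Theta$ refers to a version with continuous paths.\footnote{Since $\Theta$ is separable, any two $\|\cdot\|$-continuous versions almost surely agree on all of $\Theta$. The $L^2(P)$-continuous version used by \citet{HG} is one of them.}

Theorem~1 of \citet{HG} asserts weak convergence of $h_n$ in $\Theta$, equipped with the $L^2(P)$ distance. It thus treats $h_n$ as a random element of $\Theta$, and so does its proof, which applies the argmax theorem on $\Theta$. Throughout this section and the next, we work under the weaker convention
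\begin{equation}\label{E:ball}
 \|h_n\|\le B+o_P(1).
\end{equation}

\begin{theorem}[Limit law of the estimator]\label{T:main}
Suppose that
\begin{enumerate}
\item $P$ has a bounded and strictly positive density $p$, that is, $0<\inf p\le\sup p<\infty$;
\item $l(y,x,g)=-\frac12(y-g(x))^2$;
\item $K_n^{2+1/d}\log K_n=O(n)$;
\item $M_n(h_n)\ge\sup_{h\in\Theta}M_n(h)-o_P(1)$.
\end{enumerate}
Then there is an almost surely nonzero random element $Z$ of $\Hs$ such that $\ip{Z}{\cdot}$ is a version of $\G$. The unique argmax of $\G$ on $\Theta$ is $h^\star=BZ/\|Z\|$, and
\[
 r_n(f_n-f_0)\Longrightarrow h^\star\qquad\text{in }(\Hs,\|\cdot\|).
\]
\end{theorem}

Conditions 1--4 are those of \citet{HG}, in the same order. Since $\Theta$ is closed in $\Hs$ and $Ph^2\le\|h\|^2$, for $\Theta$-valued $h_n$ the theorem gives weak convergence in $\Theta$ with the $L^2(P)$ distance. This is the original conclusion.

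The proof does not use \eqref{E:est}, Conditions 2 and 3, or the form of $\Theta_n$. It applies to any $\Hs$-valued estimator and any sequence $r_n\to\infty$ for which \eqref{E:ball} and Conditions 1 and 4 hold. Conversely, the conclusion forces $\|h_n\|\to B$ in probability, so \eqref{E:ball} is necessary for it.

\subsection{Asymptotics of the Test Statistic}

Under the null hypothesis, $r_n^2\lambda_j^n$ is exactly $\Lambda[h_n]$. Differentiation is continuous from $\Hs$ to $C(\X)$, so Theorem~2 of \citet{HG} follows by continuous mapping.

\begin{theorem}[Limit law of the test statistic]\label{T:stat}
If $H_0$ and the assumptions of Theorem~\ref{T:main} hold, then
\[
 r_n^2\lambda_j^n\Longrightarrow\int_\X(\partial_jh^\star)^2\,d\mu .
\]
For an infinite measure $\mu$, the convergence takes place in $[0,\infty]$.
\end{theorem}

The variance bound that linearizes $M_n$ also lets us replace $P$ by $P_n$. This gives their Proposition~3.

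\begin{proposition}[Limit law of the empirical test statistic]\label{P:emp}
If $\mu=P$ in Theorem~\ref{T:stat}, then also $r_n^2\hat\lambda_j^n\Longrightarrow P(\partial_jh^\star)^2$.
\end{proposition}

\section{Series Representation}\label{S:series}

By Theorem~\ref{T:main}, the limit of the test statistic is the ratio $B^2\Lambda[Z]/\|Z\|^2$ of two quadratic forms in $Z$. Theorem~4 of \citet{HG} concerns a basis that diagonalizes both. Their computation uses an orthonormal basis $(\varphi_i)$ of $L^2(P)$, contained in $\Hs$, such that
\begin{equation}\label{E:diag}
 \|h\|^2=\sum_i d_i^2\,\big(P(h\varphi_i)\big)^2\quad(h\in\Hs),\qquad
 \partial_j\varphi_i=\alpha_{i,j}\,\varphi_{k(i)},
\end{equation}
where $d_i>0$ and $k$ is one-to-one on $\{i:\alpha_{i,j}\ne0\}$.

\begin{theorem}[Chi-square form of the limit]\label{T:series}
Under Condition 1 and \eqref{E:diag}, there are independent standard normal variables $\xi_i$ such that, almost surely,
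\[
 P(\partial_jh^\star)^2=B^2\,\frac{\sum_i\alpha_{i,j}^2\,d_i^{-4}\,\xi_i^2}{\sum_i d_i^{-2}\,\xi_i^2}.
\]
\end{theorem}

The proofs of Theorems~\ref{T:main} and~\ref{T:series} remain valid when $\Hs$ is replaced by a nonzero closed subspace. This covers the Fourier basis for uniform $P$, which satisfies \eqref{E:diag} on the periodic Sobolev space.

\section{Role of the Two Conventions}\label{S:role}

One might try to drop \eqref{E:ball} and assert convergence in all of $L^2(P)$. That statement is false, even for an estimator that converges at the rate $r_n$.

\begin{proposition}[Failure outside the ball]\label{P:ball}
Let $f_0=0$ and let Conditions 1--3 hold. There is an estimator $f_n\in\Theta_n$ that satisfies \eqref{E:est}, Condition 4, and $\|h_n\|=O_P(1)$, but for which $h_n$ does not converge in law to $h^\star$ in $L^2(P)$.
\end{proposition}

One might also try to read Condition 1 as requiring only that $p$ be bounded and positive at every point. For a continuous density this changes nothing. In general the original proof needs more, since it applies to $\Theta$ entropy bounds for Sobolev balls defined with Lebesgue measure. The statement needs more as well, because its limit may not exist.

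\begin{proposition}[Failure without a lower bound on the density]\label{P:dens}
There is a bounded, everywhere positive density on $\X$ for which every version of $\G$ is almost surely unbounded above on $\Theta$, and so has no argmax.
\end{proposition}

\section{Conclusion}\label{S:concl}

Under the conditions of \citet{HG}, the rescaled estimation error is asymptotically a sum of independent vectors, scaled to lie on a sphere. This fact gives its limit law in the Sobolev norm, and with it the limit laws of both test statistics. As in the original theorem, Condition 4 and membership in the ball are assumed. Whether a particular fitting procedure satisfies them is a separate question, which we have not addressed.

\appendix
\section{Proofs}\label{A:proofs}

Besides elementary facts about Hilbert spaces and weak convergence, we use the central limit theorem in $\R^m$ and the following textbook result \citep[Chapter~3 and Theorem~4.12]{AF}.

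\begin{theorem}[Sobolev's inequality]
Let $\X\subset\R^d$ be a closed cube and $s>d/2+1$ an integer. The functions whose weak derivatives of order at most $s$ lie in $L^2(\X,dx)$ form a separable Hilbert space, which embeds continuously in $C^1(\X)$.
\end{theorem}

Under Condition 1, the norm $\|\cdot\|$ is equivalent to the norm of that space. Hence $\Hs$ is a separable Hilbert space, and for some $\kappa<\infty$,
\begin{equation}\label{E:sob}
 |h(x)|\le\kappa\|h\|,\qquad|\partial_jh(x)|\le\kappa\|h\|\qquad(h\in\Hs,\ x\in\X).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Fix any orthonormal basis $(e_a)_{a\ge1}$ of $\Hs$, and let $\Pi_m$ be the projection onto the span of $e_1,\dots,e_m$. By \eqref{E:sob}, $\Pi_mh\to h$ uniformly for each $h\in\Hs$, and evaluation at a point is a functional of norm at most $\kappa$. Parseval's identity therefore gives
\begin{equation}\label{E:sum}
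 \sum_a e_a(x)^2\le\kappa^2\qquad(x\in\X).
\end{equation}

\emph{Step 1: the criterion is nearly linear.}
Put $\nu_n=\sqrt n\,(P_n-P)$, and let $Z_n\in\Hs$ represent the continuous functional
\[
 \ip{Z_n}{h}=\frac2{\sqrt n}\sum_{i=1}^n\epsilon_ih(X_i).
\]
Since $r_nl_{f_0+h/r_n}=2\epsilon h-h^2/r_n$, definition \eqref{E:crit} reads $M_n(h)=\ip{Z_n}{h}-\nu_n(h^2)/r_n$. For $h=\sum_ac_ae_a$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{E:quad}
 |\nu_n(h^2)|=\lim_{m\to\infty}\Big|\sum_{a,b\le m}c_ac_b\,\nu_n(e_ae_b)\Big|\le\|h\|^2Q_n,
 \qquad Q_n^2=\sum_{a,b}\big(\nu_n(e_ae_b)\big)^2 .
\end{equation}
Each $\nu_n(e_ae_b)$ is centered with variance at most $P(e_a^2e_b^2)$, so $\E Q_n^2\le\kappa^4$ by \eqref{E:sum}. Thus
\begin{equation}\label{E:lin}
 |M_n(h)-\ip{Z_n}{h}|\le\|h\|^2\,Q_n/r_n\quad\text{for all }h\in\Hs,\qquad Q_n/r_n=o_P(1).
\end{equation}

\emph{Step 2: the linear part converges.}
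The coordinates $(\ip{Z_n}{e_a})_a$ are normalized sums of i.i.d.\ centered variables, and they have the same covariances as $(\G_{e_a})_a$. By \eqref{E:sum}, the variances add up to at most $4\sigma^2\kappa^2$. Hence $Z=\sum_a\G_{e_a}e_a$ converges in $\Hs$ almost surely, and for every $n$,
\[
 \E\|Z_n-\Pi_mZ_n\|^2=\E\|Z-\Pi_mZ\|^2=4\sigma^2\sum_{a>m}Pe_a^2=:\delta_m^2,
\]
where $\delta_m\to0$. For a bounded $1$-Lipschitz function $F$ on $\Hs$, it follows that
\[
 |\E F(Z_n)-\E F(Z)|\le|\E F(\Pi_mZ_n)-\E F(\Pi_mZ)|+2\delta_m .
\]
The first term on the right vanishes as $n\to\infty$, by the central limit theorem in $\R^m$. Letting $m\to\infty$ then gives $Z_n\Longrightarrow Z$.

The covariance formula gives $\E(\G_h-\ip{Z}{\Pi_mh})^2=4\sigma^2P(h-\Pi_mh)^2\to0$. So $\ip{Z}{\cdot}$ is a continuous version of $\G$. In particular, since $Pg^2>0$ for $g\ne0$,
\begin{equation}\label{E:nondeg}
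 \ip{Z}{g}\ne0\ \text{ almost surely, for each nonzero }g\in\Hs .
\end{equation}
Thus $Z\ne0$ almost surely. By the Cauchy--Schwarz inequality, $h^\star=BZ/\|Z\|$ is the unique maximizer of $\ip{Z}{\cdot}$ on $\Theta$.

\emph{Step 3: a near-maximizer is near the maximizer.}
Let $u_n=BZ_n/\|Z_n\|\in\Theta$, with $u_n=0$ if $Z_n=0$. By Step 2 and continuous mapping, $\mathbb{P}(Z_n=0)\to0$, $1/\|Z_n\|=O_P(1)$, and $u_n\Longrightarrow h^\star$. Condition 4 gives $M_n(u_n)-M_n(h_n)\le o_P(1)$. By \eqref{E:lin} and \eqref{E:ball}, therefore, $\ip{Z_n}{u_n-h_n}\le o_P(1)$. On $\{Z_n\ne0\}$, expanding the square and using \eqref{E:ball} again yields
\[
 \|h_n-u_n\|^2=\big(\|h_n\|^2-B^2\big)+\frac{2B}{\|Z_n\|}\,\ip{Z_n}{u_n-h_n}\le o_P(1).
\]
Slutsky's lemma now gives $h_n\Longrightarrow h^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:stat}]
Under $H_0$, $\partial_jf_0$ vanishes $\mu$-almost everywhere, so $r_n^2\lambda_j^n=\Lambda[h_n]$. It suffices to show that $\Lambda$ is almost surely continuous at $h^\star$. If $\mu$ is finite, then by \eqref{E:sob} the seminorm $\Lambda^{1/2}$ is at most $\kappa\,\mu(\X)^{1/2}\|\cdot\|$, so $\Lambda$ is continuous everywhere.

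If $\mu$ is infinite, compactness gives a point $x_0\in\X$ all of whose neighborhoods have infinite mass. Then $\Lambda=\infty$ on the open set $\{h:\partial_jh(x_0)\ne0\}$. This set contains $h^\star$ almost surely by \eqref{E:nondeg}, because $h\mapsto\partial_jh(x_0)$ is a nonzero continuous linear functional.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:emp}]
Under $H_0$, almost surely,
\[
 r_n^2\hat\lambda_j^n=P_n(\partial_jh_n)^2=r_n^2\lambda_j^n+n^{-1/2}\,\nu_n\big((\partial_jh_n)^2\big).
\]
By the second bound in \eqref{E:sob}, $\partial_j\Pi_mh\to\partial_jh$ uniformly and $\sum_a(\partial_je_a)^2\le\kappa^2$. The computation \eqref{E:quad}, with $\partial_je_a$ in place of $e_a$, thus gives $|\nu_n((\partial_jh)^2)|\le\|h\|^2Q_n'$ for all $h\in\Hs$, where $\E(Q_n')^2\le\kappa^4$. The last term of the display is therefore $O_P(n^{-1/2})$, and Theorem~\ref{T:stat} applies.
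\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:series}]
By the first identity in \eqref{E:diag} and polarization, the functions $e_i=\varphi_i/d_i$ form an orthonormal basis of $\Hs$. The variables $\xi_i=\ip{Z}{\varphi_i}/(2\sigma)$ are independent and standard normal, and $Z=2\sigma\sum_id_i^{-1}\xi_ie_i$. Hence
\[
 \|Z\|^2=4\sigma^2\sum_id_i^{-2}\xi_i^2,\qquad
 \partial_jZ=2\sigma\sum_i\alpha_{i,j}\,d_i^{-2}\,\xi_i\,\varphi_{k(i)} .
\]
The second series converges in $L^2(P)$ and has orthogonal terms. Substitute both into $P(\partial_jh^\star)^2=B^2P(\partial_jZ)^2/\|Z\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:ball}]
Steps 1 and 2 above do not involve the estimator, so we may use them. Since $\epsilon_i=Y_i$, the vector $Z_n$ is a function of the data. Put $t_n=B\|Z_n\|/\ip{Z_n}{1}$, with $t_n=0$ if the denominator vanishes. By Step 2 and \eqref{E:nondeg}, that event has probability tending to zero, and $t_n=O_P(1)$. Let $f_n$ be the constant network $t_n/r_n$ if $|t_n|/r_n\le\min(B,c)$, and zero otherwise. Then $f_n\in\Theta_n$, $\|h_n\|\le|t_n|$, and $h_n=t_n$ with probability tending to one.

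For every $g\in\Theta$,
\[
 L_n(g)-L_n(0)=\frac{\ip{Z_n}{g}}{2\sqrt n}-\frac12P_ng^2\le\frac{B\|Z_n\|}{2\sqrt n}=o_P(1).
\]
The same identity gives $L_n(f_n)-L_n(0)=o_P(1)$, so \eqref{E:est} holds. Since $\nu_n$ annihilates constants, $M_n(h_n)=t_n\ip{Z_n}{1}=B\|Z_n\|$ with probability tending to one. By \eqref{E:lin}, $\sup_\Theta M_n\le B\|Z_n\|+o_P(1)$, so Condition 4 holds.

Every $h_n$ lies in the set of constant functions, which is closed in $L^2(P)$. But $h^\star$ is almost surely not constant, by \eqref{E:nondeg} applied to a nonzero $g$ with $\ip{g}{1}=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:dens}]
Choose disjoint open balls $U_1,U_2,\dots$ in $\X$, smaller concentric closed balls $V_m\subset U_m$, and functions $\chi_m\in C_c^\infty(U_m)$ equal to one on $V_m$. Choose $w_m\in(0,1]$ such that
\[
 w_m\sum_{1\le|\alpha|\le s}\int(\partial^\alpha\chi_m)^2\,dx\le\operatorname{vol}(V_m).
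\]
Let $p$ be proportional to the function that equals $w_m$ on $U_m\setminus V_m$ for each $m$, and one elsewhere. The derivatives of $\chi_m$ of positive order vanish outside $U_m\setminus V_m$, so $\|\chi_m\|^2\le2P\chi_m^2$. The functions $g_m=B\chi_m/\|\chi_m\|$ lie in $\Theta$ and have disjoint supports. Hence the $\G_{g_m}$ are independent centered normal variables with variances at least $2\sigma^2B^2$, and $\sup_m\G_{g_m}=\infty$ almost surely.
\end{proof}

\end{document}
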